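# UNIFORM SPARSE RECOVERY FOR DETERMINISTIC GABOR SYSTEMS OF BOUNDED INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic Gabor matrices with $m$ rows are known to recover random signals of almost linear sparsity. For arbitrary signals, coherence estimates stop at sparsity $\sqrt m$. For every fixed $\varepsilon>0$ and all sufficiently large $m$, this paper constructs an explicit window and a time-frequency grid for which basis pursuit stably recovers *every* $m^{1-\varepsilon}$-sparse vector. The grid contains a fraction of all $m^2$ time-frequency shifts which depends only on $\varepsilon$. For suitable composite $m$, it is a lattice of bounded index and the window has constant modulus. The same matrices satisfy a lower restricted isometry inequality of order $m^{4/7-\varepsilon}$, with a constant independent of $m$. The construction also shows that a bounded number of fixed pulses of length $n$ identifies every $n^{1-\varepsilon}$-sparse channel on the full $n\times n$ delay-Doppler plane.

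*Index Terms*— deterministic compressive sampling, Gabor matrices, null space property, linear condensers

## 1. INTRODUCTION

Compressive sampling recovers a $k$-sparse vector $f\in\mathbb C^N$ from $m\ll N$ linear measurements $Af$. In radar and channel identification, the columns of $A$ are time-frequency shifts of a transmitted window, and only this window can be designed. One would like a fixed window which works for all sparse $f$, with $k$ almost proportional to $m$.

The known guarantees near this sparsity level rely on randomness. A random window yields the *restricted isometry property (RIP)* for $m\ge ck\log^2k\log^2m$ [1]. For the deterministic Alltop window, Kaplan, Pohl and Lee [2] establish a statistical RIP, and basis pursuit recovers random signals with $k\le cm/\log m$ [3]. These two results do not cover a prescribed configuration of targets. For all configurations, the coherence of the Alltop system guarantees only $k<(\sqrt m+1)/2$ [3, 4]. This is the *quadratic bottleneck*.

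Several explicit constructions pass the bottleneck in other settings. Bourgain et al. [5] obtain RIP of order $m^{1/2+\varepsilon_0}$, for a very small $\varepsilon_0$, from a thin set of chirps. Kümmerle and Mixon [6] reach the order $m^{2/3-o(1)}$ with $m^{1+o(1)}$ columns. Matrices built from expanders allow $\ell_1$-recovery at almost linear sparsity [7, 8], and so do partial Walsh–Hadamard matrices built from linear condensers [9]. None of these is a Gabor system with a number of columns of order $m^2$.

This paper constructs Gabor systems with at least $c(\varepsilon)m^2$ columns for which basis pursuit stably recovers all vectors of sparsity $m^{1-\varepsilon}$, once $m$ is large (Theorem 6). Up to sparsity $m^{4/7-\varepsilon}$, they also satisfy the lower half of the RIP with a fixed constant. The result concerns one window on a fixed fraction of the time-frequency plane, or boundedly many windows on the whole plane. It does not cover one window on the whole plane, and it does not assert the upper half of the RIP.

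The window is assembled from boundedly many pulses. Every support can be split so that each part suffers very little interference under one of the pulses. Hashing by linear maps is used in [9], and chirps are used to project the delay-Doppler plane in [10]. The main new ingredient is a *bounded* family of hash maps which works for all supports and which can be realized by ambiguity functions (Theorem 3).

## 2. NOTATIONS AND UNIFORM RECOVERY

**General notations** We write $e(t)=\exp(2\pi\mathrm it)$ and $e_q(t)=e(t/q)$. The vector $c_S$ agrees with $c$ on $S$ and vanishes elsewhere, and $\sigma_k(f)=\min_{|S|\le k}\|f-f_S\|_1$. For $\phi\in\mathbb C^m$ and $\Lambda\subseteq\mathbb Z_m\times\mathbb Z_m$, the Gabor matrix $G_{\phi,\Lambda}$ has the columns
$$x\mapsto\phi(x-\tau)\,e(\nu x/m),\qquad(\tau,\nu)\in\Lambda .$$
We write $G_\phi$ if $\Lambda$ is the whole plane. A window is *explicit* if a deterministic algorithm computes it in time polynomial in its length, with $\varepsilon$ and the other constants fixed.

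**Recovery guarantees** Given $y=Af+z$ with $\|z\|_2\le\eta$, basis pursuit returns a minimizer $\widehat f$ of $\|f'\|_1$ subject to $\|Af'-y\|_2\le\eta$.

**Definition 1:** *A matrix $A$ with unit-norm columns has the $(k,C)$-null space property (NSP) if*
$$\|c_S\|_1\le\tfrac14\|c\|_1+C\sqrt k\,\|Ac\|_2\qquad\text{for all }c\text{ and all }|S|\le k. \tag{1}$$
*It has the $(k,C)$-lower RIP if*
$$\|c\|_2\le C\|Ac\|_2+\frac{\|c\|_1}{2\sqrt k}\qquad\text{for all }c. \tag{2}$$

For $k$-sparse $c$, (2) gives $\|Ac\|_2\ge\|c\|_2/(2C)$. The following consequence is standard, cf. [11, Ch. 4].

**Theorem 1:** *If $A$ has the $(k,C)$-NSP, then for every $f$*
$$\|\widehat f-f\|_1\le4\sigma_k(f)+8C\sqrt k\,\eta .$$
*If $A$ also has the $(k,C)$-lower RIP, then*
$$\|\widehat f-f\|_2\le2\sigma_k(f)/\sqrt k+6C\eta .$$

**Split coherence** Both properties will be verified through a variant of the cumulative coherence of [12].

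**Definition 2:** *Let $\Phi_0,\dots,\Phi_{L-1}$ be matrices with unit-norm columns $\phi_{l,\lambda}$, $\lambda\in\Lambda$. The split coherence of $S\subseteq\Lambda$ is*
$$\gamma(S)=\min_{S=S_0\sqcup\dots\sqcup S_{L-1}}\ \max_{\mu\in\Lambda}\ \sum_{l=0}^{L-1}\ \sum_{\lambda\in S_l\setminus\{\mu\}}|\langle\phi_{l,\lambda},\phi_{l,\mu}\rangle| .$$

**Lemma 2:** *Let $A$ be the vertical stack of the matrices $L^{-1/2}\Phi_l$. If $\gamma(S)\le1$, then for every $c$ and every $z$ supported on $S$,*
$$|\langle c,z\rangle|\le\sqrt{2L}\,\|z\|_2\|Ac\|_2+\gamma(S)\,\|z\|_\infty\|c\|_1 .$$

The partition of $S$ is used only in the analysis. The decoder does not need to know it.

## 3. PULSES WITH SMALL SPLIT COHERENCE

**Isotropic maps** Let $q$ be an odd prime and $\mathbb F=\mathbb F_q$. We equip $V=\mathbb F^r\times\mathbb F^r$ with the symplectic form $[(a,b),(a',b')]=a\cdot b'-a'\cdot b$. A linear map
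$$h:V\to\mathbb F^u,\qquad h(\lambda)=([v_1,\lambda],\dots,[v_u,\lambda]),$$
is *isotropic* if $[v_i,v_j]=0$ for all $i,j$. It is *regular* if, in addition, the first components of $v_1,\dots,v_u$ are linearly independent in $\mathbb F^r$.

**Theorem 3:** *Let $0<\theta<1/4$ and let $q$ be a prime with $q^\theta\ge3$. There are integers $H$ and $J\ge3$, with $2^{-J}\le\theta$, such that the following holds for all large $d$. Put $r=2^Jd$ and let $u\in\{d,2d,\dots,r-d\}$. One can compute, in time polynomial in $q^r$, a family $\mathcal H_u$ of at most $H$ regular isotropic maps $V\to\mathbb F^u$ with this property: every $S\subseteq V$ with $|S|\le q^u$ has a partition $(S_h)_{h\in\mathcal H_u}$ such that $h$ is at most $\lceil q^{7\theta r}\rceil$-to-one on $S_h$.*

**Remark 1:** The first half of the proof builds a linear *somewhere condenser*. Such condensers go back to [13]. Li and Zhong [14] obtained linear ones over $\mathbb F_2$, reaching entropy rate slightly above $1/2$, and we use maps of the same form. The use of monotone expanders for linear maps is due to [15], and the link between Kakeya sets and mergers is developed in [16]. Theorem 3 has to retain almost all the entropy and to keep the maps isotropic.

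**Windows over $\mathbb F^r$** The ambiguity function of $\Gamma:\mathbb F^r\to\mathbb C$ is
$$\mathcal A_\Gamma(a,b)=q^{-r}\sum_x\Gamma(x)\overline{\Gamma(x-a)}\,e_q(-b\cdot x).$$
For a linear map $h$ on $V$, put
$$W(y)=\max\{|\mathcal A_\Gamma(a,b)|:a\ne0,\ h(a,b)=y\},\qquad \operatorname{wt}(\Gamma,h)=\sum_yW(y),$$
where an empty maximum is zero.

**Lemma 4:** *Let $q\ge5$ be prime. In each of the following cases there is an explicit $\Gamma$, whose values are $q$-th roots of unity, with the stated bound.*

- *(a) If $h=0$, then $\operatorname{wt}(\Gamma,h)\le q^{-r/2}$.*
- *(b) If $r=u+4w$ with integers $u,w\ge1$ and $h:V\to\mathbb F^u$ is regular isotropic, then $\operatorname{wt}(\Gamma,h)\le(qr+2)\,q^{-w/2}$.*

The window in (a) is the Alltop window [17] over $\mathbb F_{q^r}$.

**Pulses of arbitrary length** Let $g_0,\dots,g_{L-1}$ be unit vectors supported on $\{0,\dots,n-1\}$. Let $\Phi_l$ have the columns $x\mapsto g_l(x-\tau)e(\xi x)$, $0\le\tau<n$, in one of two models.

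- *Cyclic model:* $x\in\mathbb Z_n$, and $\xi=j/n$ with $0\le j<n$.
- *Aperiodic model:* $x\in\mathbb Z$, and $\xi=Rj/m$ with $0\le j\le n/2$. Here $m,R$ are positive integers with $\lfloor m/R\rfloor=n$.

Evaluating the windows of Lemma 4 at the base-$q$ digits of $x$ gives the following result.

**Theorem 5:** *For every $0<\delta<1$ there are a prime $q$ and an integer $L_0$ with the following property. For all large $n$ there are $L_0$ explicit pulses, with entries $n^{-1/2}$ times $q$-th roots of unity, such that in both models*
$$\gamma(S)\le n^\delta\min\Big\{\frac{|S|}{\sqrt n},\ \Big(\frac{|S|}{n}\Big)^{1/8}\Big\}\qquad\text{whenever }|S|\le n^{1-\delta}. \tag{3}$$

## 4. UNIFORM RECOVERY FOR GABOR SYSTEMS

The pulses can be sent separately, interleaved, or placed one after another. This leads to the three forms of the main result.

**Theorem 6:** *For every $0<\varepsilon\le1/2$ there are a prime $q$ and an integer $L_0$ such that, for every $L\ge L_0$, there are constants $C,m_0$ with the following property. For $m\ge m_0$, one can choose explicit unit-norm windows so that each matrix $A$ below has*
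$$\text{the }(k,C)\text{-NSP for all }k\le m^{1-\varepsilon},\qquad\text{the }(k,C)\text{-lower RIP for all }k\le m^{4/7-\varepsilon}.$$

- *(a) **Full plane.** Here $m=Ln$, and $A$ is the stack of the full Gabor matrices $L^{-1/2}G_{g_l}$ of $L$ windows $g_l\in\mathbb C^n$.*
- *(b) **Lattice of bounded index.** Here $m=Ln$ with $\gcd(L,n)=1$, and $A=G_{\phi,\Lambda}$ with $\Lambda=L\mathbb Z_m\times L\mathbb Z_m$. All entries of $\sqrt m\,\phi$ are $q$-th roots of unity.*
- *(c) **Every dimension.** Here $m$ is arbitrary, $n=\lfloor m/(2L)\rfloor$, and $A=G_{\phi,\Lambda}$ with*
$$\Lambda=\{(\tau,2Lj):0\le\tau<n,\ 0\le j\le n/2\}.$$

By Theorem 1, basis pursuit recovers every $m^{1-\varepsilon}$-sparse vector exactly from noiseless data. The recovery is stable under noise and sparsity defects, with constants independent of $m$.

**Remark 2:** There are $m^2/L^2$ columns in (a) and (b), and asymptotically $m^2/(8L^2)$ in (c). Part (c) includes all large primes, and hence all large dimensions considered in [2]. No assumption is made on the support, the signs or the magnitudes of $f$.

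## 5. DISCUSSION

With a number of columns of order $m^2$, stable uniform recovery requires $k=O(m/\log m)$ for any matrix [11, Ch. 11]. The exponent $1-\varepsilon$ is therefore optimal up to $\varepsilon$. Compared with [2], the random signal model is removed and the decoder is a convex program. The price is a factor of at most $m^\varepsilon$ in the sparsity and a constant factor in the number of columns.

The result is asymptotic. The proof gives extremely large values of $q$, $L_0$, $C$ and $m_0$, so no numerical performance is claimed. The exponent $4/7$ comes from balancing the two bounds in (3) and is not claimed to be optimal. Whether $L=1$ is possible, and whether an explicit full Gabor matrix can have the two-sided RIP beyond the quadratic bottleneck, is not settled here.

## 6. APPENDIX – PROOFS

The following published results are used.

- **(T1)** *Monotone expanders* [18]. There are absolute constants $c_1>0$ and $d_1$ such that, for all large $s$, there are at most $d_1$ strictly increasing partial maps $\psi$ of $\{1,\dots,s\}$ into itself with $|\bigcup_\psi\psi(I)|\ge(1+c_1)|I|$ whenever $|I|\le s/2$.
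- **(T2)** *Paths of length three* [19, Cor. 6.20]. There is an absolute $C_0\ge1$ with the following property. Let a bipartite graph have parts $X,Y$ of size at most $Q$ and at least $Q^2/K$ edges, where $K\ge2$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$, of size at least $QK^{-C_0}$, such that every pair in $X'\times Y'$ is joined by at least $Q^2K^{-C_0}$ walks of length three.
- **(T3)** *Plünnecke's inequality* [19, Sec. 6.5]. If $|X+Z|\le K|X|$ for finite nonempty sets in an abelian group, then the $t$-fold sumset $tZ$ has at most $K^t|X|$ elements.
- **(T4)** *Kakeya bound* [16]. A subset of $\mathbb F^d$ containing a line in every direction has at least $(q/2)^d$ elements.
- **(T5)** *Weil's bound* [20, Thm. 5.38]. If a polynomial $P$ over $\mathbb F_{q^w}$ has positive degree coprime to $q$, then $|\sum_xe_q(\operatorname{Tr}P(x))|\le(\deg P-1)q^{w/2}$.

**Proof (Theorem 1):** Put $c=\widehat f-f$ and let $S$ index the $k$ largest entries of $f$. Then $\|Ac\|_2\le2\eta$, and minimality gives $\|c\|_1\le2\|c_S\|_1+2\sigma_k(f)$. Inserting (1) gives the first bound. Inserting that bound in (2) gives the second. ∎

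**Proof (Lemma 2):** Take an optimal partition of $S$. Separating the diagonal terms gives
$$\sum_l\langle\Phi_lc,\Phi_lz_{S_l}\rangle=\langle c,z\rangle+\sum_\mu c_\mu\sum_l\sum_{\lambda\in S_l\setminus\{\mu\}}\overline{z_\lambda}\,\langle\phi_{l,\mu},\phi_{l,\lambda}\rangle .$$
The last term has modulus at most $\gamma(S)\|z\|_\infty\|c\|_1$. Gershgorin's theorem gives $\|\Phi_lz_{S_l}\|_2^2\le2\|z_{S_l}\|_2^2$. By the Cauchy–Schwarz inequality, the left side has modulus at most $\sqrt{2L}\|z\|_2\|Ac\|_2$. ∎

**Proof (Theorem 3):** In this proof, "bounded" and "large" refer to constants depending only on $\theta$ and $q$. Put $\zeta=\theta/2$.

**1) Growth of sumsets.** *There is a bounded $t$ such that, for large $s$, there is a bounded family $\mathcal U\subset GL_s(\mathbb F)$ with*
$$\Big|\,t\bigcup_{U\in\mathcal U}UY\Big|\ge q^{(1-\zeta)s}\qquad\text{for all }Y\subseteq\mathbb F^s\text{ with }|Y|\ge q^{\zeta s}. \tag{4}$$

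Adjoin the identity to the maps in (T1). Under compositions of bounded length, any set of size at least $\zeta s/2$ reaches more than $s/2$ points. The points reached from two such sets therefore overlap. Let $\Psi$ consist of all $\psi_2^{-1}\circ\psi_1$, where $\psi_1,\psi_2$ are such compositions. This is a bounded family of increasing partial maps. For any two sets of size at least $\zeta s/2$, some $\psi\in\Psi$ maps a point of the first into the second.

Let $X$ be uniform on $Y$, and let $\mathsf H$ denote Shannon entropy. Call an index $i$ *rich* if $\mathsf H(X_i\mid X_{<i})\ge\frac\zeta2\ln q$. By the chain rule, at least $\zeta s/2$ indices are rich. Hence all but at most $\zeta s/2$ indices have the form $\psi(i)$ with $\psi\in\Psi$ and $i$ rich.

Fix a rich $i$. With probability at least $\zeta/4$, the conditional law of $X_i$ given $X_{<i}$ has entropy at least $\frac\zeta4\ln q$. Since $q$ is prime, only point masses have a nontrivial Fourier coefficient of modulus one. By compactness, the nontrivial Fourier coefficients of all laws with this much entropy have modulus at most some $\rho=\rho(q,\zeta)<1$.

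Now sum the $i$-th coordinates of $t_0$ independent copies of $X$, and condition on the first $i-1$ coordinates of every copy. Each nontrivial Fourier coefficient of the sum has expected modulus at most $\rho_1^{t_0}$, where $\rho_1=1-\zeta(1-\rho)/4$. Every law $p$ on $\mathbb F$ satisfies
$$\mathsf H(p)\ge-\ln\sum_xp(x)^2\ge\ln q-\sum_{b\ne0}|\widehat p(b)|^2 .$$
The conditional entropy of the sum is thus at least $\ln q-q\rho_1^{t_0}$. Choose a bounded $t_0$ for which this is at least $(1-\zeta/2)\ln q$.

Define $T_\psi$ by $(T_\psi x)_{\psi(i)}=x_i$, with all other coordinates zero. Put
$$Z=\sum_{\psi\in\Psi}\sum_{l=1}^{t_0}T_\psi X^{\psi,l},$$
where the $X^{\psi,l}$ are independent copies of $X$. Let $j=\psi(i)$ with $i$ rich. Since $\psi$ is increasing, $Z_{<j}$ is determined by the prefixes $X^{\psi,l}_{<i}$ together with the copies belonging to the other maps. Therefore $\mathsf H(Z_j\mid Z_{<j})\ge(1-\zeta/2)\ln q$. Summing over $j$ gives $\mathsf H(Z)\ge(1-\zeta)s\ln q$.

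Complete $T_\psi$ to a permutation matrix $T_\psi+T'_\psi$. Then $T_\psi-T'_\psi$ is a signed permutation matrix. Let $\mathcal U$ consist of all $T_\psi\pm T'_\psi$. The variable $2Z$ takes its values in the sumset in (4) with $t=2t_0|\Psi|$. As $q$ is odd, (4) follows. It remains true if $t$ is increased, so $t$ can be taken independent of $s$.

**2) Raising the entropy rate.** Put $\kappa=\zeta/(2+8C_0t)$ and let $\alpha\in[\theta,1-\theta]$. *If $s$ is large and $E\subseteq\mathbb F^s\times\mathbb F^s$ has at least $q^{2\alpha s}$ elements, then one of the maps*
$$(x,y)\mapsto x,\qquad(x,y)\mapsto y,\qquad(x,y)\mapsto x+Uy\quad(U\in\mathcal U)$$
*takes at least $Q=q^{(\alpha+\kappa)s}$ values on $E$.*

Suppose not. Regard $E$ as a bipartite graph between its two projections, and apply (T2) with $K=q^{2\kappa s}$. A walk $x,y_1,x_1,y$ gives
$$x+Uy=(x+Uy_1)-(x_1+Uy_1)+(x_1+Uy).$$
For fixed $x,y$, the three terms determine the walk, because $U$ is invertible. There are at most $Q^3$ such triples in total, so $|X'+UY'|\le K^{C_0}Q\le K^{2C_0}|X'|$.

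Applying (T3) to $\bigcup_UUY'$ gives
$$\Big|\,t\bigcup_UUY'\Big|\le|\mathcal U|^tK^{2C_0t}Q\le|\mathcal U|^tq^{(1-3\zeta/2)s}.$$
On the other hand, $|Y'|\ge QK^{-C_0}\ge q^{\zeta s}$. For large $s$ this contradicts (4).

Fix $J\ge\max(3,1/\kappa)$ with $2^{-J}\le\theta$, and compose $J$ rounds of these maps. A set with at least $q^{\theta r}$ elements has, after $i$ rounds, an image of rate at least $\min(\theta+i\kappa,1-\theta)$. Thus, for large $d$, we obtain a bounded family $\mathcal B$ of linear maps $\mathbb F^r\to\mathbb F^d$ such that
$$E\subseteq\mathbb F^r,\ |E|\ge q^{\theta r}\quad\Longrightarrow\quad\max_{B\in\mathcal B}|B(E)|\ge q^{(1-\theta)d}. \tag{5}$$
Shorter vectors will be padded with zeros before $B$ is applied.

**3) A consequence of the Kakeya bound.** *For large $d$, every $X\subseteq\mathbb F^d$ and every function $f:X\to\mathbb F^d$ satisfy*
$$\sum_{s\in\mathbb F}|\{f(x)+sx:x\in X\}|\ge3^{-d}|X|. \tag{6}$$

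We may assume $|X|\ge2$. Let $Z$ be the union of the sets on the left. It contains a line in every direction from $X\setminus\{0\}$. Take $M=\lceil2dq^d\ln q/|X|\rceil$ independent uniform elements of $GL_d(\mathbb F)$. A given nonzero vector avoids all $M$ images of $X$ with probability at most $\exp(-M|X|/(2q^d))\le q^{-d}$. So for some choice, the union of the $M$ images of $Z$ contains a line in every direction. By (T4),
$$|Z|\ge\frac{(q/2)^d}{M}\ge\frac{2^{-d}|X|}{3d\ln q},$$
which implies (6).

**4) Isotropic maps with large images.** Define the bracket of the functionals $[v,\cdot]$ and $[v',\cdot]$ to be $[v,v']$. *Symplectic coordinates* are functionals $x_1,\dots,x_r,p_1,\dots,p_r$ with
$$\{x_i,x_j\}=\{p_i,p_j\}=0,\qquad\{x_i,p_j\}=\delta_{ij}.$$
An isotropic map with at most $u\le r$ components is a function of $(x_1,\dots,x_u)$ in suitable symplectic coordinates. Replacing it by $(x_1,\dots,x_u)$ does not decrease the size of any image.

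*For $0\le j\le2^J$ there is a bounded family $\mathcal I_j$ of isotropic maps $V\to\mathbb F^{jd}$ such that*
$$E\subseteq V,\ |E|\ge q^{jd+3\theta r}\quad\Longrightarrow\quad\max_{h\in\mathcal I_j}|h(E)|\ge q^{(1-3\theta)jd}. \tag{7}$$

For $j=0$, take the zero map. Suppose $\mathcal I_j$ is given and $j<2^J$. For each $h\in\mathcal I_j$, we may assume $h=x$ in symplectic coordinates $(x,x',p,p')$, where $x$ and $p$ have $jd$ components. For each $B\in\mathcal B$, put the isotropic maps
$$(x,Bx')\qquad\text{and}\qquad(x,Bp') \tag{8}$$
into $\mathcal I_{j+1}$.

If $j\ge1$, we add further maps for each pair $h,B$. Make a change of coordinates $p\mapsto Tp$, $x\mapsto(T^{-1})^{\mathsf T}x$ after which $Bp$ depends only on the last $d$ components of $p$. This does not alter the fibers of $h$. Write $x=(x^0,x^1)$ and $p=(p^0,p^1)$, where $x^1,p^1$ are the last $d$ components. Let $x^2,p^2$ be the first $d$ components of $x',p'$. Add the maps
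$$(x^0,\ p^2+sx^1,\ p^1+sx^2),\qquad s\in\mathbb F. \tag{9}$$
They have $(j+1)d$ components. They are isotropic because
$$\{p^2_i+sx^1_i,\ p^1_l+sx^2_l\}=-s\delta_{il}+s\delta_{il}=0$$
and all other brackets vanish. Also $|\mathcal I_{j+1}|\le(q+2)|\mathcal B||\mathcal I_j|$.

To verify (7), let $|E|\ge q^{(j+1)d+3\theta r}$. Call a fiber of a map in $\mathcal I_j$ *heavy* if it contains at least $q^{3\theta r}$ points of $E$. Delete all points which lie in a non-heavy fiber of some $h\in\mathcal I_j$. At least $(q^d-|\mathcal I_j|)q^{jd+3\theta r}\ge q^{jd+3\theta r}$ points remain. By (7) applied to them, some $h\in\mathcal I_j$ has at least $q^{(1-3\theta)jd}$ heavy fibers.

On the points of $E$ in each heavy fiber of this $h$, one of three alternatives holds:

- $x'$ takes at least $q^{\theta r}$ values;
- $p'$ takes at least $q^{\theta r}$ values;
- on a subset where $(x',p')$ is constant, $p$ takes at least $q^{\theta r}$ values.

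By (5), for some $B\in\mathcal B$ the corresponding one of $Bx'$, $Bp'$, $Bp$ takes at least $q^{(1-\theta)d}$ values. The same alternative and the same $B$ occur for a set $X$ of fibers with
$$|X|\ge q^{(1-3\theta)jd}/(3|\mathcal B|).$$
In the first two cases, a map in (8) takes at least $|X|q^{(1-\theta)d}$ values on $E$.

In the third case, restrict to the selected subsets. There $x^2$ and $p^2$ are functions of $x\in X$, while $p^1$ takes at least $q^{(1-\theta)d}$ values for each $x\in X$. Apply (6) for every fixed $x^0$, and sum over $x^0$. For some $s\in\mathbb F$, the pair $(x^0,p^2+sx^1)$ takes at least $3^{-d}|X|/q$ values. Each of them occurs together with at least $q^{(1-\theta)d}$ values of $p^1+sx^2$.

Since $3\le q^\theta$, in all three cases some map in $\mathcal I_{j+1}$ takes at least
$$\frac{q^{(1-3\theta)jd+(1-2\theta)d}}{3q|\mathcal B|}\ge q^{(1-3\theta)(j+1)d}$$
values on $E$, provided $d$ is large. This completes the induction.

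**5) The family $\mathcal H_u$.** Take all maps in the families $\mathcal I_j$ with $jd\le u$, and replace each by an isotropic map with $u$ independent components as in 4). The resulting bounded family $\mathcal H_u$ satisfies
$$\max_{h\in\mathcal H_u}|h(E)|\ge q^{-7\theta r}|E|\qquad\text{for all }|E|\le q^u. \tag{10}$$
This is trivial if $|E|<q^{3\theta r}$. Otherwise apply (7) with $j=\lfloor(\log_q|E|-3\theta r)/d\rfloor$, and use $d\le\theta r$ and $jd\le r$.

Next we make the maps regular. Identify $\mathbb F^r$ with $\mathbb F_{q^r}$. For $c\in\mathbb F_{q^r}$, define the symmetric matrix $M_c$ by $a\cdot M_ca'=\operatorname{Tr}(caa')$. The $q^r$ subspaces $\{(a,M_ca):a\in\mathbb F^r\}$ meet pairwise only in zero. The spans of the defining vectors $v_1,\dots,v_u$ of the maps in $\mathcal H_u$ contain at most $|\mathcal H_u|q^u<q^r$ vectors in total. So for some $c$, the subspace $\{(a,M_ca)\}$ meets all these spans trivially.

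The map $\sigma(a,b)=(b-M_ca,-a)$ preserves the symplectic form. Replace every $v_i$ by $\sigma v_i$. The first components are now linearly independent. Each $h$ has been replaced by $h\circ\sigma^{-1}$, so (10) still holds.

Finally, let $|S|\le q^u$. Give each pair $(h,y)$ exactly $\lceil q^{7\theta r}\rceil$ slots, and join $\lambda\in S$ to all slots of the pairs $(h,h(\lambda))$. By (10), Hall's condition holds. A matching of $S$ into the slots gives the partition.

The maps in (T1) can be found by exhaustive search in time $2^{O(r)}$, since there are at most $4^s$ increasing partial maps. The rest of the construction consists of linear algebra and the search for $c$. The total time is polynomial in $q^r$. ∎

**Proof (Lemma 4):** For (a), take $\Gamma(x)=e_q(\operatorname{Tr}x^3)$ on $\mathbb F_{q^r}$. If $a\ne0$, the phase in $\mathcal A_\Gamma(a,b)$ is the trace of a polynomial of degree two, and (T5) applies. We turn to (b).

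**1) A model window.** Let $K=\mathbb F_{q^w}\subset K'=\mathbb F_{q^{3w}}$, and identify $\mathbb F^r$ with $\mathbb F^u\times K\times K'$. Cut $y\in\mathbb F^u$ into blocks $y_1,\dots,y_{\lceil u/w\rceil}\in K$, padding the last with zeros. For $j\in K$, define $v(j)\in\mathbb F^u$ by
$$v(j)\cdot y=\operatorname{Tr}_K\sum_iy_i\,j^{\,iq+1},$$
and put
$$\Gamma_0(y,j,z)=e_q\big(v(j)\cdot y+\operatorname{Tr}_{K'}(z^4+jz^2)\big).$$
Write $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$ accordingly. In $\mathcal A_{\Gamma_0}(a,b)$, the sum over $y$ vanishes unless $v(j)-v(j-a_2)=b_1$.

Suppose $(a_2,a_3)\ne0$. The polynomial in $z$ has degree three if $a_3\ne0$, and degree two otherwise. By (T5),
$$|\mathcal A_{\Gamma_0}(a,b)|\le2q^{-5w/2}\,\big|\{(j,j')\in K^2:v(j)-v(j')=b_1\}\big| .$$
The right side depends only on $b_1$, and its sum over $b_1$ is $2q^{-w/2}$.

Suppose $a_2=a_3=0$ and $a_1\ne0$. Only $b_1=0$ contributes. The polynomial in $j$ has degree $iq+1$ for some $1\le i\le r$, so (T5) gives $|\mathcal A_{\Gamma_0}(a,b)|\le qr\,q^{-w/2}$.

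Hence $\Gamma_0$ has weight at most $(qr+2)q^{-w/2}$ for the map $(a,b)\mapsto b_1$.

**2) General $h$.** Write $v_i=(p_i,s_i)$. Extend $p_1,\dots,p_u$ to the columns of an invertible matrix $P$. Isotropy means $p_i\cdot s_j=p_j\cdot s_i$. Consequently there is a symmetric matrix $M$ with $Mp_i=s_i$ for $i\le u$. Then $h(a,b)$ consists of the first $u$ coordinates of $P^{\mathsf T}(b-Ma)$. For
$$\Gamma(x)=e_q(2^{-1}x\cdot Mx)\,\Gamma_0(P^{-1}x),$$
a change of variables gives
$$|\mathcal A_\Gamma(a,b)|=\big|\mathcal A_{\Gamma_0}\big(P^{-1}a,\,P^{\mathsf T}(b-Ma)\big)\big| .$$
The claim follows from 1). ∎

**Proof (Theorem 5):** Put $\theta=\delta/9$, and choose a prime $q$ with $8+8\ln q\le q^\theta$. Take $J,H$ from Theorem 3. Let $r=2^Jd$ be the least multiple of $2^J$ with $q^r>n$. Then $q^r=O(n)$.

**1) Digits.** For $0\le x<q^r$, let $D(x)\in\{0,\dots,q-1\}^r$ be its vector of base-$q$ digits. We regard it as an element of $\mathbb Z^r$ or of $\mathbb F^r$ as needed. A window $\Gamma$ from Lemma 4 defines the pulse
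$$g(x)=n^{-1/2}\,\Gamma(D(x)),\qquad0\le x<n.$$
Write $g_\lambda$ for its column with index $\lambda=(\tau,\xi)$. Give this index the label
$$\ell(\lambda)=(D(\tau),\beta(\xi))\in V,\qquad\beta_i(\xi)=\lfloor q^{i+1}\xi\rfloor\bmod q,\quad0\le i<r.$$
In both models, the frequencies lie in $[0,1)$ and differ by at least $1/(n+1)\ge q^{-r}$. Thus $\ell$ is injective.

**2) Carries.** Let $\lambda=(\tau,\xi)$ and $\mu=(\tau',\xi')$ with $\tau\ne\tau'$. Then
$$|\langle g_\lambda,g_\mu\rangle|=\frac1n\Big|\sum_{x,x'}\Gamma(D(x))\overline{\Gamma(D(x'))}\,e((\xi-\xi')x)\Big| .$$
The sum runs over $0\le x,x'<n$ with $x-x'-\tau'+\tau=0$ in the aperiodic model, and with $x-x'-\tau'+\tau\in\{0,\pm n\}$ in the cyclic model.

Group the terms according to the integer vector $\kappa=D(x)-D(x')-D(\tau')+D(\tau)$. It belongs to
$$\mathcal K=\Big\{\kappa\in\mathbb Z^r:\ |\kappa_i|\le2q-2,\ \sum_i\kappa_iq^i\in\{0,\pm n\}\Big\}.$$
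Given the value of the sum and $\kappa_0,\dots,\kappa_{i-1}$, the residue of $\kappa_i$ modulo $q$ is determined. Hence $|\mathcal K|\le3\cdot4^r$.

In a nonempty group, $D(x')=D(x)-a$ with the fixed vector $a=\kappa+D(\tau')-D(\tau)$. Since $\tau\ne\tau'$, we have $x\ne x'$ and therefore $a\ne0$ in $\mathbb F^r$. The set $\mathcal D=D(\{0,\dots,n-1\})$ is a disjoint union of at most $r$ boxes, according to the leading digit in which $x$ differs from $n$. Within the group, $D(x)$ ranges over $\mathcal D\cap(\mathcal D+a)$, which is a disjoint union of at most $r^2$ boxes.

**3) Completion.** For such a box $I=\prod_iI_i$, expand on $\mathbb F^r$
$$\mathbf 1_I(X)\,e\Big((\xi-\xi')\sum_iq^iX_i\Big)=\sum_bc(b)\,e_q(b\cdot X).$$
The coefficient $c(b)$ is the product over $i$ of the geometric sums
$$q^{-1}\sum_{X_i\in I_i}e\big(((\xi-\xi')q^i-b_i/q)X_i\big).$$
Put $t=b-\beta(\xi)+\beta(\xi')$, and let $|t_i|$ be the distance from $t_i$ to $q\mathbb Z$. The frequency of the $i$-th sum is at distance at least $(|t_i|-1)/q$ from $\mathbb Z$. Consequently
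$$|c(b)|\le\omega(t):=\prod_i\frac1{\max(1,|t_i|)},\qquad\sum_t\omega(t)\le(2+2\ln q)^r .$$
The sum over the box equals $q^r\sum_bc(b)\mathcal A_\Gamma(a,-b)$. Hence, for any linear $h$ and its associated function $W$,
$$|\langle g_\lambda,g_\mu\rangle|\le\frac{r^2q^r}{n}\sum_{\kappa\in\mathcal K}\sum_t\omega(t)\,W\big(h(\ell(\mu)-\ell(\lambda)+(\kappa,-t))\big).$$

Suppose that $h\circ\ell$ is at most $F$-to-one on a set $S'$. For fixed $\mu,\kappa,t$, the argument of $W$ takes each value at most $F$ times as $\lambda$ ranges over $S'$. By the choice of $q$,
$$\sum_{\lambda\in S',\ \tau\ne\tau'}|\langle g_\lambda,g_\mu\rangle|\le\frac{3r^2q^r}{n}\,q^{\theta r}\,F\operatorname{wt}(\Gamma,h)\qquad\text{for every }\mu. \tag{11}$$

**4) Equal delays.** Let $\tau=\tau'$ and $\xi\ne\xi'$. As $|g|$ is constant on its support, the columns are orthogonal in the cyclic model. In the aperiodic model, $|\xi-\xi'|=Rj/m\le1/2$ for some $j\ge1$, and $0\le m-Rn<R$. Thus
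$$|\langle g_\lambda,g_\mu\rangle|=\frac{|\sin(\pi j(m-Rn)/m)|}{n\sin(\pi Rj/m)}\le\frac{\pi}{2n}.$$
For any partition of $S$, equal delays contribute at most $2|S|/n$ in Definition 2. This is at most twice the minimum in (3).

**5) Choice of the pulses.** Take the pulse from Lemma 4(a). In addition, for every $u\in\{4d,8d,\dots,r-4d\}$ and every $h\in\mathcal H_u$, take the pulse from Lemma 4(b) with $w=(r-u)/4$. Repeat pulses if necessary so that their number is $L_0=1+2^JH$.

Let $1\le|S|\le n^{1-\delta}$. Assigning all of $S$ to the first pulse, and using (11) with $F=|S|$, gives
$$\gamma(S)=O(n^\theta\log^2n)\,|S|/\sqrt n .$$

For the second bound, note that $|S|\le q^{r-4d}$. Choose the least listed $u$ with $q^u\ge|S|$. Then $q^u\le q^{4d}|S|$, so
$$q^{-w/2}=q^{(u-r)/8}\le q^{\theta r/2}(|S|/n)^{1/8}.$$
Partition $\ell(S)$ by Theorem 3, and apply (11) to each of the at most $H$ parts with $F=\lceil q^{7\theta r}\rceil$. This gives
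$$\gamma(S)=O(n^{17\theta/2}\log^3n)\,(|S|/n)^{1/8}.$$
The implied constants depend only on $\delta=9\theta$, so (3) holds for large $n$. ∎

**Proof (Theorem 6):** Apply Theorem 5 with $\delta=\varepsilon/20\le1/40$. Repeat pulses to obtain $g_0,\dots,g_{L-1}$, which does not increase $\gamma$.

**1) Reduction to a stack.** In (a), the matrix is the stack of Lemma 2 in the cyclic model.

In (b), put $\phi(x)=L^{-1/2}g_{x\bmod L}(x\bmod n)$. The column with index $(La,Lb)$ is
$$x\mapsto L^{-1/2}g_{x\bmod L}\big((x-La)\bmod n\big)\,e(bx/n).$$
The map $x\mapsto(x\bmod L,\,x\bmod n)$ is bijective, and $a\mapsto La$ permutes $\mathbb Z_n$. So the matrix is that of (a), up to the order of its rows and columns.

In (c), put $\phi(x)=L^{-1/2}\sum_lg_l(x-2nl)$ for $0\le x<m$, with each pulse extended by zero. After a delay $0\le\tau<n$, the $l$-th pulse remains in $[2nl,2n(l+1))$. These intervals are disjoint and contained in $[0,m)$. So the matrix is the stack in the aperiodic model with $R=2L$, apart from zero rows and unimodular factors on the columns of each block. Such factors do not affect $\gamma$.

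Thus Lemma 2 and (3) apply in all three cases, and $n\le m\le3Ln$ for large $m$.

**2) Null space property.** Let $|S|\le k\le m^{1-\varepsilon}$. For large $m$ we have $|S|\le n^{1-\varepsilon/2}$, and (3) gives $\gamma(S)\le n^{\delta-\varepsilon/16}\le1/4$. Lemma 2 with $z=\operatorname{sgn}(c_S)$ yields (1) for any $C\ge\sqrt{2L}$.

**3) Lower RIP.** Let $|S|\le n^{3/5}$. Then (3) gives $\gamma(S)\le n^{\delta-1/20}\le1$. Bounding the minimum in (3) by the geometric mean with weights $3/7$ and $4/7$ also gives
$$\gamma(S)\le n^{\delta-2/7}\sqrt{|S|}.$$

Rank the entries of $c$ by decreasing modulus, and put $I=\lceil4/(7\delta)\rceil$. For $0\le i<I$, let $T_i$ index the entries with rank in $[n^{i\delta},n^{(i+1)\delta})$. Then
$$|T_i|\le n^{(i+1)\delta}\le n^{3/5},\qquad\|c_{T_i}\|_\infty\le n^{-i\delta/2}\|c\|_2 .$$
Lemma 2 with $z=c_{T_i}$ gives
$$\|c_{T_i}\|_2^2\le\|c\|_2\Big(\sqrt{2L}\,\|Ac\|_2+n^{3\delta/2-2/7}\|c\|_1\Big).$$
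The remaining entries have rank at least $n^{4/7}$. Their squares therefore sum to at most $n^{-2/7}\|c\|_2\|c\|_1$. Adding these estimates and dividing by $\|c\|_2$, we obtain
$$\|c\|_2\le I\sqrt{2L}\,\|Ac\|_2+(I+1)\,n^{3\delta/2-2/7}\|c\|_1 .$$
Since $3\delta<\varepsilon$, the last coefficient is at most $1/(2\sqrt k)$ for all $k\le m^{4/7-\varepsilon}$ once $m$ is large. This proves (2), and the theorem holds with $C=I\sqrt{2L}$. ∎
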